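# Slow convergence of cyclic reduction for QBDs with random tridiagonal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank structured arithmetic can make one step of cyclic reduction almost linear in the size $m$ of the blocks. We determine how many steps are needed, in exact arithmetic, when the blocks are random and tridiagonal. We assume that the rows are independent and identically distributed, with a reflection symmetric density bounded above and below. Conditionally on positive recurrence, and for any tolerance that tends to zero not too fast, the number of steps divided by $\sqrt m$ converges in law to a multiple of the maximum modulus of a Brownian motion. For $m\ge h^3$, the expected mean row error after $h$ steps is $h^{-\theta+o(1)}$, where $\theta\approx0.7614$ is defined by an explicit equation. The residual, in contrast, is small after $O(\log m)$ steps with high probability.

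## 1 Introduction

Cyclic reduction (CR) is a standard method for computing the minimal nonnegative solution $G$ of the equation $X=A_{-1}+A_0X+A_1X^2$ of a Quasi Birth-Death (QBD) process [1]. The blocks $A_i$ are $m\times m$ and nonnegative, and their sum is stochastic. Starting from $A_i^{(0)}=A_i$ and $\widehat A^{(0)}=A_0-I$, one sets $S^{(h)}=(I-A_0^{(h)})^{-1}$ and

$$
\begin{aligned}
A_{\pm1}^{(h+1)}&=A_{\pm1}^{(h)}S^{(h)}A_{\pm1}^{(h)},\qquad \widehat A^{(h+1)}=\widehat A^{(h)}+A_1^{(h)}S^{(h)}A_{-1}^{(h)},\\
A_0^{(h+1)}&=A_0^{(h)}+A_1^{(h)}S^{(h)}A_{-1}^{(h)}+A_{-1}^{(h)}S^{(h)}A_1^{(h)} .
\end{aligned}\tag{1}
$$

The matrices $G_h=-(\widehat A^{(h)})^{-1}A_{-1}$ converge to $G$ quadratically, except in the null recurrent case, where convergence is linear [1, 9].

Bini, Massei and Robol [2] proved that, for quasiseparable blocks, the off-diagonal singular values of the iterates decay at a rate governed by a spectral gap. They implemented (1) with $\mathcal H$-matrices, so that a step costs $O(m\log^2m)$ operations while the ranks stay bounded. Their experiments run 15 steps on random tridiagonal blocks of sizes from 100 to 12800. The rank bounds were refined in [3], and a divide-and-conquer alternative was given in [12]. We know of no analysis of the number of steps on random data.

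We show that this number limits what faster arithmetic can achieve. Our model is the following. Let $\omega_i$, $i\in\mathbb Z$, be independent and identically distributed probability vectors on $\{-1,0,1\}^2$. Put $(A_a)_{i,i+b}=\omega_i(a,b)$ for $1\le i\le m$, and add to the diagonal the entries that would fall outside the matrix. Throughout the paper we assume:

**(A)** The law of $\omega_0$ has a density on the simplex that lies between two positive constants. It is invariant under $(a,b)\mapsto(-a,b)$ and under $(a,b)\mapsto(a,-b)$.

For instance, one may draw nine uniform numbers in $[0,1]$ for each row and divide them by their sum. The density is then proportional to $(\max\omega_0)^{-9}$.

We prove two sharp results, both in exact arithmetic.

* **Number of steps** (Theorem 4.1). Condition on positive recurrence, and let $\epsilon_m\to0$ with $\log\log(1/\epsilon_m)=o(\sqrt m)$. The number of steps needed for $\|G-G_h\|_\infty\le\epsilon_m$ is asymptotically distributed as $\frac{\sigma\sqrt m}{\log4}\max_{[0,1]}|W|$. Here $W$ is a standard Brownian motion and $\sigma$ is an explicit constant.
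* **Error in the meantime** (Theorem 5.1). For $m\ge h^3$, the expected mean row error is $h^{-\theta+o(1)}$, with $\theta\approx0.7614$ for every law satisfying (A). The lower bound already holds for $m\ge h^2\log^3h$.

Thus a quadratically convergent method has an error that decays only like a power of the step number over a long initial stage. Even at linear cost per step, its total cost in the positive recurrent case is of order $m^{3/2}$.

The cause is that the phase of the QBD is Sinai's random walk in a random environment [17]. It stays for exponentially long times in the valleys of a random potential [8], and each valley gives the level a drift of random sign.

We borrow several ideas from the study of that walk. The decomposition of the potential into valleys is due to Neveu and Pitman [16], and its relation to small eigenvalues is studied in [4]. The sequence of visited valleys is analysed in [5, 15]. The closest rigorous result we know is that of Devulder [7]. He uses a Brownian coupling, as we do, to find the persistence exponent $(3-\sqrt5)/2$ for sums of a deterministic function having the sign of the position. The number $\theta/2$ itself is not new: it arises in the nonrigorous renormalization analysis of Le Doussal and Monthus [14], as a persistence exponent for annihilating particles.

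Section 2 collects the properties of CR and of the model that we need. Section 3 contains three technical lemmas. Sections 4 and 5 prove the two theorems. Section 6 deals with costs, residuals and perturbations, and Section 7 concludes.

## 2 Main properties of cyclic reduction and of the random model

Let $(X_k,Y_k)$ be the Markov chain of level and phase, which moves from $(x,i)$ to $(x+a,i+b)$ with probability $\omega_i(a,b)$. In the chain *restricted* to an interval $J$, a move that would leave $J$ changes the level only. The blocks $A_a$ describe the restriction to $\{1,\dots,m\}$.

We write $P_i,E_i$ for the law of the chain with $\omega$ fixed and $Y_0=i$. Unless stated otherwise, $X_0=1$. We write $\mathbb P,\mathbb E$ for the law of $\omega$. The first time at level $x$ is $H_x$, and the first time in phase $j$ is $\tau_j$.

**Property 2.1** ([1, 13]). *We have $G_h\le G$, and the $i$th row sum of $G-G_h$ is*
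$$e_h(i)=P_i(H_{2^h+1}<H_0<\infty).$$

Indeed, $-\widehat A^{(h)}$ is the Schur complement on the first block of the block tridiagonal matrix with $2^h$ block rows $(-A_{-1},I-A_0,-A_1)$. So $G_h$ counts the paths to level $0$ that do not go above level $2^h$.

Define
$$p_i=\sum_a\omega_i(a,1),\quad q_i=\sum_a\omega_i(a,-1),\quad \mu_i=\sum_{a,b}a\,\omega_i(a,b),\quad \sigma^2=\operatorname{Var}\log\frac{q_0}{p_0}.$$
The *potential* is given by $V(0)=0$ and $V(i)-V(i-1)=\log(q_i/p_i)$. The phase is reversible with respect to
$$\nu_i=e^{-V(i)}/p_i=e^{-V(i-1)}/q_i.$$
For a finite interval $J$, let $\pi^J$ be $\nu$ normalized on $J$. The *drift* of $J$ is $d(J)=\sum_i\pi_i^J\mu_i$.

Put $A(z)=z^{-1}A_{-1}+A_0+zA_1$. Let $\lambda_1,\dots,\lambda_{2m}$ be the eigenvalues of $\varphi(z)=I-A(z)$, ordered by modulus.

**Property 2.2** ([1]). *The QBD is positive recurrent exactly when $d(\{1,\dots,m\})<0$. In that case $G$ is stochastic, $1=\lambda_m<\lambda_{m+1}$ and $\rho(A(\lambda_{m+1}))=1$. Moreover, for $z>1$ we have $\rho(A(z))<1$ exactly when $z<\lambda_{m+1}$.*

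By (A), $\mathbb P(\omega_0(a,b)\le\epsilon)=O(\epsilon)$. Hence the increments of $V$, which are symmetric, have an exponential moment. The Komlós–Major–Tusnády theorem [10], with union bounds for $\log p_i$ and for Brownian oscillations, gives the following coupling.

**Property 2.3.** *For each $n\ge2$ one can construct a two-sided Brownian motion $U$ of variance $\sigma^2$, with $U(0)=0$, such that with probability $1-O(1/n)$*
$$|V(i)-U(x)|+|\log\nu_i+U(x)|=O(\log n)\qquad\text{for } |i|\le n,\ |x-i|\le2. \tag{2}$$

We take $U$ conditionally independent of $\omega$ given $(p_i,q_i)_i$. Let $\mathcal F$ be the $\sigma$-field generated by $U$ and $(p_i,q_i)_i$. Put $\chi(J)=1/\max_i\pi_i^J$, so that $\chi(J)\le|J|$.

**Lemma 2.4.**

1. *Given $\mathcal F$, the drifts of disjoint intervals are independent and symmetric, and $\mathbb P(|d(J)|\le\epsilon\mid\mathcal F)=O(\epsilon\chi(J))$.*
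2. *$\mathbb E\chi(J)=O(1)$ uniformly over deterministic intervals $J$.*

*Proof.* Given $\mathcal F$, the $\mu_i$ are independent and symmetric. So part 1 follows if their conditional densities are uniformly bounded. By (A), it is enough to check this for the uniform law on the simplex. Given their sums, the three vectors $\omega_i(\cdot,b)$ are then independent and uniform on triangles. One of the sums is at least $1/3$, and the corresponding difference $\omega_i(1,b)-\omega_i(-1,b)$ has density at most $3$.

For part 2, let $J=\{1,\dots,k\}$. We have $\max_J\nu\ge\exp(-\min_{0\le j\le k}V(j))$ and $\nu_i=(p_iq_i)^{-1/2}e^{-(V(i-1)+V(i))/2}$. Therefore
$$\chi(J)\le\sum_{i=1}^k(p_iq_i)^{-1/2}\;e^{\frac12\min_{0\le j<i}(V(j)-V(i-1))}\;e^{\frac12\min_{i\le j\le k}(V(j)-V(i))}.$$
The three factors in each term are independent, and the first is integrable. A centred random walk with finite positive variance stays above $-y$ for $s$ steps with probability $O((1+y)/\sqrt{s+1})$ [11]. So the $i$th term has mean $O(i^{-1/2}(k+1-i)^{-1/2})$, and the sum of these means is bounded. ∎

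## 3 Hitting times and drifts in a well

In this section $\omega$ is fixed, (2) holds, and all intervals lie in $[-n,n]$. We write $a\lesssim b$ for $a\le n^{O(1)}b$. A real interval stands for its integer points, and a real point used as a phase is rounded. By (2), rounding affects only the factors hidden in $\lesssim$.

**Lemma 3.1.** *For $a<i<c$, any phase $j$ and $T\ge1$,*
$$P_i(\tau_a<\tau_c)\lesssim\exp\Big(\max_{[i,c]}U-\max_{[a,c]}U\Big),\tag{3}$$
$$E_i(\tau_a\wedge\tau_c)\lesssim\max_{x\in[a,c]}\exp\Big(\min\Big\{\max_{[a,x\wedge i]}U,\ \max_{[x\vee i,c]}U\Big\}-U(x)\Big),\tag{4}$$
$$P_i(\tau_j\le T)\lesssim Te^{U(i)-U(j)}.\tag{5}$$
*For a chain restricted to an interval with left end $a$, (4) bounds $E_i\tau_c$ if the first term of the minimum is omitted. The mirror images of these statements also hold.*

*Proof.* We use the classical formulas for birth-death chains (see [18]). Let $\Omega(u,v)=\sum_{u\le j<v}e^{V(j)}$. The probability in (3) equals $\Omega(i,c)/\Omega(a,c)$. The expected number of visits to $x$ before $\tau_a\wedge\tau_c$ equals $\nu_x\Omega(a,x\wedge i)\Omega(x\vee i,c)/\Omega(a,c)$. In the restricted case it equals $\nu_x\Omega(x\vee i,c)$. Finally, reversibility gives $P_i(Y_k=j)\le\nu_j/\nu_i$. Now apply (2). ∎

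The next lemma says that the level follows the drift of the lowest part of a well.

**Lemma 3.2.** *Let $C\subset J$ be intervals and let $b\in C$ satisfy $U(b)=\min_JU$. Suppose that $U\le U(b)+\Lambda$ on $C$, that $U\ge U(b)+D$ on $J\setminus C$, and that $d=d(C)\ne0$. Then $|d(J)-d|\lesssim e^{-D}$. For the chain restricted to $J$ and started from $b$ or from $\pi^J$, and for $j\in J$ and $T,y\ge1$,*
$$P(\tau_j\le T)\lesssim Te^{U(b)-U(j)},\tag{6}$$
$$P\Big(|X_k-X_0-dk|>\tfrac12|d|k+y\ \text{ for some }k\Big)\lesssim\frac{e^{-D}+e^{2\Lambda}/y}{|d|}.\tag{7}$$

*Proof.* We have $\pi^J(J\setminus C)\lesssim e^{-D}$, which gives the first claim. Since $1\lesssim\pi^J_b$, it suffices to treat the start from $\pi^J$. Then (6) follows from stationarity.

Define $g$ by $g(b)=0$ and
$$g(i+1)-g(i)=-e^{V(i)}\sum_{j\in C,\ j\le i}\nu_j(\mu_j-d).$$
The right side vanishes unless $i,i+1\in C$, so $\|g\|_\infty\lesssim e^\Lambda$. Direct substitution gives $g(i)-E_ig(Y_1)=(\mu_i-d)\mathbf 1_C(i)$. Hence
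$$\mathcal M_k=X_k-X_0-dk+g(Y_k)-g(Y_0)-\sum_{s<k}(\mu_{Y_s}-d)\mathbf 1_{J\setminus C}(Y_s)$$
is a martingale with increments $\lesssim e^\Lambda$.

We may assume $y\ge4\|g\|_\infty$, since otherwise (7) is trivial. By the maximal ergodic inequality, the last sum exceeds $|d|k/4$ in modulus for some $k$ with probability at most $8\pi^J(J\setminus C)/|d|$. Chow's inequality [6] states that
$$P(\exists k:|\mathcal M_k|\ge a_k)\le\sum_k a_k^{-2}E(\mathcal M_k-\mathcal M_{k-1})^2$$
for positive nondecreasing $a_k$. For $a_k=|d|k/4+y/2$ the right side is $\lesssim e^{2\Lambda}/(|d|y)$. This proves (7). ∎

The last lemma is a form of the ballot theorem for stationary sequences.

**Lemma 3.3.** *For the chain restricted to $J$ and started from $\pi^J$, we have $P(X_k>X_0\text{ for all }k\ge1)\ge d(J)$.*

*Proof.* Let $d(J)>0$. Then $X_k/k\to d(J)$ almost surely, so the last visit to level $x$ occurs at a time asymptotic to $x/d(J)$. These last visits are exactly the times $k$ such that $X_s>X_k$ for all $s>k$. Such times therefore have density $d(J)$. Stationarity and bounded convergence give the claim. ∎

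## 4 The number of steps

By symmetry and Lemma 2.4, the QBD is positive recurrent with probability $1/2$.

**Theorem 4.1.** *Assume (A). Let $\epsilon_m\to0$ with $\log\log(1/\epsilon_m)=o(\sqrt m)$, and let $h_m$ be the least $h$ such that $\|G-G_h\|_\infty\le\epsilon_m$. Conditionally on positive recurrence, as $m\to\infty$,*
$$\frac{h_m}{\sqrt m}\ \to\ \frac{\sigma}{\log4}\max_{[0,1]}|W|,\qquad -\frac1{\sqrt m}\log\Big(\frac{\lambda_{m+1}}{\lambda_m}-1\Big)\ \to\ \frac\sigma2\max_{[0,1]}|W|$$
*in distribution, where $W$ is a standard Brownian motion.*

*Proof.* Apply Property 2.3 with $n=2m$ and set $W(t)=U(mt)/(\sigma\sqrt m)$. Fix $x>0$ and put $T=\lceil e^{\sigma x\sqrt m}\rceil$. All assertions below about the environment hold with $\mathbb P$-probability tending to one.

*The valleys.* Put $s_0=0$. Let $s_{2j+1}$ be the first time after $s_{2j}$ at which $W$ is $x$ above its minimum since $s_{2j}$. Let $s_{2j+2}$ be the first later time at which $W$ is $x$ below its maximum since $s_{2j+1}$. Put $N=\max\{j:s_{2j}\le1\}$.

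For $1\le j\le N$, let the *peak* $t_j$ be the maximum point of $W$ on $[s_{2j-1},s_{2j}]$. Set $t_0=0$ and $t_{N+1}=1$. For $0\le j\le N$, let the *bottom* $b_j$ be the minimum point of $W$ on the *valley* $[t_j,t_{j+1}]$. The *core* of this valley is its component of $\{W\le W(b_j)+x/4\}$ containing $b_j$.

By construction, and since Brownian extrema on these intervals are unique, there is almost surely a $\xi>0$ with three properties:

* each peak is higher than the two adjacent bottoms by at least $x+\xi$;
* in moving within a valley towards its bottom, $W$ never rises by more than $x-\xi$;
* in the $j$th valley, $W\ge W(b_j)+\xi$ outside the core.

The law of $(N,\xi)$ does not depend on $m$.

*The drifts.* Let $J_j=(mt_j,mt_{j+1}]$ and $d_j=d(J_j)$. Divide $[0,1]$ into $r$ equal parts. For large fixed $r$, with probability close to one, each $b_j$ is interior to a part contained in its valley. The rest of that valley has $\pi^{J_j}$-mass $o(1)$. Lemma 2.4(2), applied to the $r$ parts, then shows that $\max_j\chi(J_j)$ is tight. By Lemma 2.4(1), $d_*=\min_j|d_j|$ is bounded away from zero in probability.

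The drift of the $j$th core is $d_j+o(1)$. The total drift is $d_j+o(1)$ for the valley containing the global minimum of $W$. We use Lemma 3.2 in each valley with
$$\Lambda=\sigma x\sqrt m/4,\qquad D=\sigma\xi\sqrt m,\qquad y=T^{3/4}.$$
The probability in (7) is then $o(1)$. By (6), so is the probability of reaching a peak before time $2mT$.

*Case 1: the QBD is positive recurrent and some $d_j>0$.* Start from $\pi^{J_j}$ or from $mb_j$. With probability $1-o(1)$, the phase stays in $J_j$ up to time $2mT$ and $X_{mT}-X_0\ge3T$. By Lemma 3.3, some phase $i$ therefore satisfies
$$P_i(H_{T+1}<H_0)\ge d_j-o(1)>\epsilon_m.$$
Since $H_0<\infty$ almost surely, Property 2.1 gives $2^{h_m}>T$.

Now start from $mb_j$. By (4), with probability $1-o(1)$ the first visit to $mb_j$ after time $mT$ occurs within $T$ further steps. At that visit the level has gained at least $2T$. Let $z=\lambda_{m+1}$ and let $v>0$ satisfy $A(z)v=v$. Optional stopping for the positive martingale $z^{X_k}v_{Y_k}$ gives $z^{2T}\le2$. Hence $\lambda_{m+1}-1\le1/T$.

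*Case 2: all $d_j<0$.* Then the QBD is positive recurrent. By (4), from any phase a bottom is reached before time $T/m$ with probability $1-o(1)$. Then (6) and (7) give $X_T-X_0\le-d_*T/3$ with probability $1-o(1)$, uniformly in the initial phase. Since $|X_T-X_0|\le T$, we get $E_i(X_T-X_0)\le-2T/m$ for all $i$.

Put $\lambda=1/(mT)$. The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, yields
$$E_ie^{\lambda(X_T-X_0)}\le1-m^{-2}\qquad\text{for all }i.$$
Thus $\rho(A(e^\lambda))<1$, and so $\lambda_{m+1}-1\ge1/(mT)$. Moreover $e^{\lambda X_{kT}}$ is a supermartingale, which gives $e_h(i)\le e^{-\lambda(2^h-T)}$. Hence $2^{h_m}\le4mT\log(1/\epsilon_m)$.

*The limit law.* Let $\zeta_m$ be either $h_m\log2/(\sigma\sqrt m)$ or $-\log(\lambda_{m+1}-1)/(\sigma\sqrt m)$. We have shown that $\zeta_m\ge x$ in Case 1 and $\zeta_m\le x+o(1)$ in Case 2. Given $\mathcal F$, the $N+1$ signs of the $d_j$ are independent and fair. So the probability of Case 2, conditionally on positive recurrence, tends to $\mathbb E2^{-N}$.

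Let $K$ be independent of $W$, with $\mathbb P(K=k)=2^{-k}$ for $k\ge1$. Then $\mathbb E2^{-N}=\mathbb P(s_{2K}>1)$. By Lévy's theorem, the differences $s_{j+1}-s_j$ are independent copies of the exit time of $W$ from $(-x,x)$. That time has Laplace transform $1/\cosh(x\sqrt{2u})$. Therefore (compare [14, eq. (26)])
$$\mathbb Ee^{-us_{2K}}=\sum_{k\ge1}\frac{1}{2^k\cosh^{2k}(x\sqrt{2u})}=\frac1{2\cosh^2(x\sqrt{2u})-1}=\frac1{\cosh(2x\sqrt{2u})}.$$
So $s_{2K}$ is distributed as the exit time from $(-2x,2x)$, and $\mathbb E2^{-N}=\mathbb P(\frac12\max_{[0,1]}|W|<x)$. This is a continuous distribution function, and the theorem follows. ∎

**Remark 4.2.** The tolerance may tend to zero arbitrarily slowly. Hence, in the positive recurrent case, $\|G-G_h\|_\infty$ is bounded away from zero in probability whenever $h=o(\sqrt m)$.

**Remark 4.3.** For tridiagonal blocks, the singular value bound of [2] contains the factor $t^{-s/2}$, with $t=\sqrt{\lambda_{m+1}/\lambda_m}$. By Theorem 4.1, $t-1$ is exponentially small in $\sqrt m$. So on these data no factor $t^{-cs}$, however large the constant $c$, shows any decay for $s\le m$.

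## 5 Algebraic decay of the mean error

The norm in Theorem 4.1 is determined by the worst row. We now consider the mean row error
$$\mathcal E_h=\frac1m\sum_{i,j}|(G-G_h)_{ij}|=\frac1m\sum_ie_h(i).$$
Let $S$ have density $(\pi s)^{-1/2}e^{-s}$ on $(0,\infty)$, and put $L(a)=\mathbb E(1+S)^a$. Consider the equation
$$(1-2\beta)L(\beta)=\beta(3-2\beta)L(\beta-1).\tag{8}$$

**Theorem 5.1.** *Equation (8) has exactly one root $\beta$ in $(0,1/2)$. Put $\theta=\beta+1/2$ and assume (A). For every $\varepsilon>0$ and all sufficiently large $h$,*
$$\mathbb E\,\mathcal E_h\ge h^{-\theta-\varepsilon}\quad\text{for all } m\ge h^2\log^3h,\qquad\quad \mathbb E\,\mathcal E_h\le h^{-\theta+\varepsilon}\quad\text{for all }m\ge h^3.$$

Solving (8) numerically gives $\theta\approx0.7614$.

The difference of the two sides of (8) changes sign between $0$ and $1/2$, so a root exists. We prove the two bounds for an arbitrary root in $(0,1/2)$, and this also proves uniqueness.

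The phase visits deeper and deeper traps, and the level stays positive only while their drifts are positive. Each new trap thus costs a factor $1/2$. We first construct a function of the two barriers of a trap whose mean doubles from one trap to the next.

### 5.1 A homogeneous function

Let $Z,Q,Q'$ be independent, with $Z$ exponential of mean one and $\mathbb P(Q>t)=\mathbb P(Q'>t)=1/t$ for $t\ge1$.

**Lemma 5.2.** *There is a positive symmetric function $f$ on $(0,\infty)^2$, homogeneous of degree $\theta$ and nondecreasing in each variable, such that*
$$\mathbb E f\big(xQ,\ \max\{y+xZ,\ xZQ'\}\big)=2f(x,y)\qquad\text{for }x\le y.$$

*Proof.* Write $\mathcal D_x=1-x\partial_x$ and $\mathcal D_y=1-y\partial_y$, and put $F(x,y)=x^{1/2}\mathbb E(y+xS)^\beta$. For $x\le y$ define
$$f=\mathcal D_yF=x^{1/2}\,\mathbb E\big[(y+xS)^\beta-\beta y(y+xS)^{\beta-1}\big],$$
and extend $f$ by symmetry. The formula shows that $f$ is positive, homogeneous of degree $\theta$ and increasing in $x$. Also $\partial_yf=-yF_{yy}>0$.

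Integration by parts gives
$$\mathbb E[S\phi(S)]=\mathbb E\big[\tfrac12\phi(S)+S\phi'(S)\big],\qquad\phi(s)=(y+xs)^{\beta-1}.\tag{9}$$
We have $\mathcal D_xF=\frac12F-\beta x^{3/2}\mathbb E[S\phi(S)]$, and (9) gives $\mathcal D_x(xF_y)=-\beta x^{3/2}\mathbb E[S\phi(S)]$. So the function $\Phi=2(F-xF_y)$ satisfies $\mathcal D_x\Phi=F$.

At $x=y=1$, (9) reads $(\beta-1)L(\beta-2)=(\beta+\frac12)L(\beta-1)-L(\beta)$. At this point, therefore,
$$\mathcal D_y\Phi-F=F-4F_y+2F_{yy}=(1-2\beta)L(\beta)-\beta(3-2\beta)L(\beta-1)=0.$$
By homogeneity, $\mathcal D_y\Phi=F$ on the whole diagonal.

For $x\le y$ put
$$k(x,y)=\mathbb Ef(xQ,y)=x\int_x^\infty f(t,y)\,t^{-2}dt.$$
Then $\mathcal D_xk=f$. Also $k(y,y)=F(y,y)$, because $f(y,t)t^{-2}=-\partial_t(F(y,t)/t)$ for $t\ge y$. The function $\mathcal D_y\Phi$ solves the same first order equation in $x$ and has the same value at $x=y$. Hence $k=\mathcal D_y\Phi$.

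For fixed $\delta>0$ it follows that
$$
\begin{aligned}
\mathbb Ek(x,\max\{y+\delta,\delta Q'\})&=\frac y{y+\delta}k(x,y+\delta)+\delta\int_{y+\delta}^\infty k(x,t)\,t^{-2}dt\\
&=\Phi(x,y+\delta)-y\Phi_y(x,y+\delta).
\end{aligned}
$$
Another integration by parts gives $\mathbb E\Phi(x,y+xZ)=2F(x,y)$. Setting $\delta=xZ$ and averaging, we obtain $2\mathcal D_yF=2f$. ∎

### 5.2 Traps and their successors

Fix a small $\eta>0$ and let $h$ be large. Put
$$\gamma_0=h^\eta,\qquad\Delta=\lceil\log^2h\rceil,\qquad D=\Delta^3,\qquad\ell=h^2\Delta.$$
We work with phases in $\mathbb Z$ and apply Property 2.3 with $n=h^{10}$. The factors hidden in $\lesssim$ are then $e^{o(\Delta)}$.

A *trap* is a triple $l<b<r$ with $U(l)=U(b)=U(r)$ and $U>U(b)$ elsewhere in $[l,r]$. Its *bottom* is $b$. Its *barriers* are the maxima of $U-U(b)$ on $[l,b]$ and on $[b,r]$, attained at the two *tops*. We denote the smaller barrier by $\Gamma$, called the *depth*, and the larger by $M$. We also allow the *trivial trap* $l=b=r=0$, with $\Gamma=M=0$.

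For $\gamma>0$, the *right $\gamma$-successor* $(l',b',r')$ of a trap is defined as follows.

* Follow $U$ to the right of $r$, up to the first point $u$ where it is $\gamma$ above its running minimum.
* Let $b'$ be the position of that minimum.
* Let $r'$ be the first point to the right of $u$, and $l'$ the first point to the left of $l$, where $U=U(b')$.

Left successors are defined by reflection. Passing to a successor is called a *step*.

All our traps arise from the trivial one by steps in which every choice depends only on the path over the current interval $[l,r]$. By the strong Markov property, $U$ continues outside $[l,r]$ as two independent Brownian motions. The drop $U(b)-U(b')$ is exponential with mean $\gamma$ [16], and we write it as $\gamma Z$. If $\gamma\le M$, the gambler's ruin formula shows that the new barriers, ahead of and behind $b'$, are
$$\gamma Q\qquad\text{and}\qquad\max\{M+\gamma Z,\ \gamma ZQ'\}.\tag{10}$$
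Here $Z,Q,Q'$ are as in Lemma 5.2 and are independent of the past.

Unless stated otherwise we take $\gamma=\Gamma-4\Delta$. A successor is *admissible* if the old barrier on its side is less than $\Gamma+D$.

For a right step, the *core* of the new trap is the convex hull of $\{x\in[r,u]:U(x)\le U(b')+D\}$. The step is *good* if the following two conditions hold.

* We have $\gamma Z>D$, $\Gamma'\ge\Gamma+D$ and $M'\ge\Gamma'+D$.
* Let $s_-$ be the first point to the left of $l$, and $s_+$ the first point to the right of $u$, where $U=U(b')+D$. Then $U\le U(b')+\gamma/10$ on the core, on $[l',s_-]$ and on $[s_+,r']$.

After a good step, the new trap has exactly one admissible successor. Its *well* is $[s_-,s_+]$. In the well, $U\ge U(b')+D$ outside the core.

A trap produced by a good step is *positive* if the drift of its core is at least $e^{-\Delta}$, and *negative* if that drift is at most $-e^{-\Delta}$. The cores along a sequence of steps are disjoint. By Lemma 2.4, given $\mathcal F$, the signs of such traps inside $[-n,n]$ are independent, and each sign has probability $\frac12-O(e^{-\Delta/2})$.

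**Lemma 5.3.** *Consider a step with $\gamma=\Gamma-4\Delta\ge\gamma_0/2$, and put $R=f(\Gamma',M')/f(\Gamma,M)$. Conditionally on the past, and uniformly in it as $h\to\infty$, the step is good with probability $1-o(1)$, and*
$$2-o(1)\le\mathbb ER\le2,\qquad R\le(Q+ZQ')^\theta.$$

*Proof.* We have $D/\gamma\to0$. The first condition for a good step holds with probability $1-o(1)$ by (10). For the inequality $M'\ge\Gamma'+D$, note that $\gamma Q$ has density at most $1/\gamma$ and is independent of the other barrier. By scaling, the probability of the second condition depends only on $D/\gamma$. It tends to one because the three intervals shrink to the points $b'$, $l'$ and $r'$.

Lemma 5.2 and (10) give $\mathbb ER=2f(\gamma,M)/f(\Gamma,M)$. By monotonicity and homogeneity, this lies between $2(\gamma/\Gamma)^\theta$ and $2$. The barriers in (10) are at most $\Gamma Q$ and $M(1+ZQ')$, which gives the bound on $R$. ∎

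**Lemma 5.4.** *Assume (2), and assume that the traps involved lie in $[-n,n]$. Consider a trap with $\Gamma-4\Delta\ge\gamma_0/2$. Each assertion below fails with probability $O(e^{-\Delta/2})$.*

1. *From any phase between the tops, the bottom of an admissible successor is reached within time $e^{\Gamma+2\Delta}$.*

*Suppose now that the trap was produced by a good step with parameter $\bar\gamma\in[\gamma_0/2,\Gamma]$. Let $J$ be its well and let $\tau$ be the first visit to an end of $J$. Start from $b$ or from $\pi^J$, at a level $X_0\ge1$.*

2. *If the trap is negative and $X_0\le e^{\Gamma-3\Delta}$, then $H_0\le\min\{\tau,e^\Gamma\}$.*
3. *If the trap is positive, then $X_k\ge X_0-e^{\bar\gamma/2}$ for $k\le\tau$. From time $\tau$ until the arrival at the bottom $b'$ of the admissible successor, the phase stays between $b$ and $b'$, and $X_k\ge e^{\Gamma-4\Delta}$.*

*Proof.* By (4), the mean exit time from $(l,r)$ is $\lesssim e^\Gamma$. By (3), the exit is on an inadmissible side with probability $\lesssim e^{-D}$.

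Suppose that the exit is at $r$, and let $t$ be the right top. On $[r,b']$ we have $U\le U(b)+\gamma$. Also $U(y)-U(x)\le\gamma$ whenever $t\le x\le y$ and $r\le y\le b'$. So (3) and (4) give
$$P_r(\tau_t<\tau_{b'})\lesssim e^{-4\Delta},\qquad E_r(\tau_t\wedge\tau_{b'})\lesssim e^{\Gamma-4\Delta}.\tag{11}$$
Markov's inequality proves part 1.

For parts 2 and 3, the initial phase lies outside the core with probability $\lesssim e^{-D}$. From the core, a top must be crossed before time $\tau$. Let $d$ be the drift of the core, and apply Lemma 3.2 with $\Lambda=\bar\gamma/10$ and $y=e^{\bar\gamma/2}$. Up to the stated failure probability,
$$\tau\ge e^{\Gamma-\Delta},\qquad|X_k-X_0-dk|\le\tfrac12|d|k+e^{\bar\gamma/2}\quad\text{for }k\le\tau.$$
Taking $k=\lceil e^{\Gamma-\Delta}\rceil$ proves part 2.

If the trap is positive, we obtain the first claim of part 3 and also $X_\tau\ge\frac13e^{\Gamma-2\Delta}$. By (3), at time $\tau$ the phase is on the side of the lower barrier, say at $s_+$. Since $U\le U(b)+\gamma$ on $[s_+,r]$, the bounds (11) hold with $s_+$ in place of $r$. So $b'$ is reached before $t$, within a further time $e^{\Gamma-3\Delta}$. The level changes by at most this amount, which proves part 3. ∎

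**Remark 5.5.** Suppose that the phase is in a trap of depth at least $\gamma_0$ by time $e^{\gamma_0+\Delta}$, and then makes at most $\Delta$ steps as in Lemma 5.4(1). Suppose that the last step is good and produces a trap of depth $\Gamma$. The depth falls by at most $4\Delta$ per step, so all earlier depths are at most $\Gamma-D+4\Delta^2$. The arrival time is thus at most
$$(\Delta+1)e^{\Gamma-D+4\Delta^2+2\Delta}<e^{\Gamma-3\Delta}-1.$$
Hence the level on arrival satisfies the hypothesis of Lemma 5.4(2).

### 5.3 The lower bound

Fix $\alpha\in(1,1/\theta)$. The letter $c$ denotes positive constants that do not depend on $h$.

For a large constant $K$, call a step *tame* if it is good and
$$1/K\le Z\le K,\qquad1+1/K\le Q\le K,\qquad Q'\le K.$$
By Lemma 5.3 and Jensen's inequality, $\mathbb ER^\alpha\ge2^\alpha-o(1)$. Moreover $R^\alpha$ is dominated by the integrable variable $(Q+ZQ')^{\alpha\theta}$. We can therefore fix $K$ such that, for large $h$,
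$$\mathbb E[R^\alpha;\text{tame}]\ge2,\qquad\mathbb P(\text{tame})\ge\tfrac12.\tag{12}$$

Let trap $0$ be the right $\gamma_0$-successor of the trivial trap. Require that this step is good, that $\gamma_0\le\Gamma_0\le M_0\le K\gamma_0$, and that the trap lies in $[-\gamma_0^3,\gamma_0^3]$. By scaling, for large $K$ this event $\mathcal G$ has probability at least $c$.

While the steps are tame, let trap $j+1$ be the admissible successor of trap $j$. By (10),
$$\Big(1+\frac1{2K}\Big)\Gamma_j\le\Gamma_{j+1}\le K\Gamma_j,\qquad M_{j+1}\le M_j+K^2\Gamma_j.$$
By induction, $M_j\le2K^3\Gamma_j$. Hence the first index $j_*$ with $\Gamma_{j_*}\ge h$ is $O(\log h)$, and the barriers of traps $j_*$ and $j_*+1$ are $O(h)$.

Let $\mathcal G_j$ be the event that $\mathcal G$ holds and the next $j$ steps are tame. By (12), the process $2^{-j}f(\Gamma_j,M_j)^\alpha\mathbf 1_{\mathcal G_j}$, stopped at $j_*$, is a submartingale. Since $f(\Gamma_{j_*},M_{j_*})=O(h^\theta)$, we get
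$$\mathbb E[2^{-j_*};\mathcal G_{j_*+1}]\ge\tfrac12\,\mathbb E[2^{-j_*};\mathcal G_{j_*}]\ge c\,h^{-\alpha\theta}.$$

Now require that the core of trap $0$ has drift at least $c\gamma_0^{-3}$, that traps $1,\dots,j_*$ are positive, and that trap $j_*+1$ is negative. By Lemma 2.4, this has conditional probability at least $c\,2^{-j_*}$ given $\mathcal F$.

The oscillation of $U$ on the last trap is $O(h)$. Split each of $[-\ell,0]$ and $[0,\ell]$ into $\Delta$ intervals of length $h^2$. The increments over these intervals show that $U$ has such a small oscillation on either half with probability $O(e^{-c\Delta})$. Outside this event, the last trap lies in $[-\ell,\ell]$. After also discarding the environments that violate (2), we retain a set of environments of probability at least $c\,h^{-\alpha\theta}$.

Fix such an environment. Start at level $1$, with phase distributed as $\pi^J$, where $J$ is the well of trap $0$. By Lemmas 3.2 and 3.3, the level stays positive until an end of $J$ is reached with probability at least $c\gamma_0^{-3}$. Up to a further probability $O(\Delta e^{-\Delta/2})$, the following then happens.

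* By Lemma 5.4(3), applied to traps $0,\dots,j_*$, the level stays positive until the bottom of trap $j_*+1$ is reached.
* At that time the level is at least $e^{h-4\Delta}>2^h+1$.
* By Remark 5.5 and Lemma 5.4(2), the level then falls to $0$.

Throughout, the phase stays in $[-\ell,\ell]$.

Let $\underline e(i)$ be the $P_i$-probability that $H_{2^h+1}<H_0<\infty$ and that the phase stays within distance $2\ell$ of $i$ until $H_0$. We have shown that
$$\mathbb P\Big(\max_{|i|\le\gamma_0^3}\underline e(i)\ge c\gamma_0^{-3}\Big)\ge c\,h^{-\alpha\theta}.$$
The sequence $\underline e(i)$ is stationary, so $\mathbb E\,\underline e(i)\ge c\,h^{-\alpha\theta-6\eta}$.

In the model with $m$ phases, $e_h(i)\ge\underline e(i)$ for every $i$ farther than $2\ell$ from both ends. If $m\ge h^2\log^3h$, at least half of the phases have this property. Taking $\alpha$ close to $1$ and $\eta$ small proves the lower bound of Theorem 5.1. ∎

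### 5.4 The upper bound

Since $e_h(i)\le P_i(H_0>2^h)$, we estimate $\mathbb EP_0(H_0>2^h)$, first with phases in $\mathbb Z$. Fix $\alpha\in(0,1)$.

*The two roots.* Starting from the trivial trap, take right $\gamma_0$-successors repeatedly. Their bottoms are the running minima of $U$ that are followed by an excursion of height at least $\gamma_0$. The *right root* is the first of these traps with depth at least $\gamma_0$, and we call its bottom $b^+$. The *left root* and $b^-$ are defined in the same way.

Any of these traps with bottom below $-\gamma_0$ has depth at least $\gamma_0$. The drops are exponential with mean $\gamma_0$, so $U(b^\pm)\ge-\gamma_0\Delta$ except with probability $O(e^{-\Delta})$. We discard a root that violates this inequality. By the gambler's ruin formula, a root is retained and has $M>t$ with probability at most $2\gamma_0\Delta/t$. Hence
$$\mathbb E\sum_{\text{retained roots}}f(\Gamma,M)^\alpha=O(\gamma_0\Delta).\tag{13}$$

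We claim that $E_0(\tau_{b^-}\wedge\tau_{b^+})\lesssim e^{\gamma_0}$. By (4) and symmetry, it suffices to prove the following: if $0\le x\le y\le b^+$ and $U(y)>U(x)+\gamma_0$, then $U\le U(x)+\gamma_0$ on $[b^-,0]$.

The minimum point $b$ of $U$ on $[0,y]$ is the bottom of a trap $(l,b,r)$ that precedes the right root. Its left barrier is therefore less than $\gamma_0$, so $U<U(b)+\gamma_0$ on $[l,0]$. Suppose that $b^-<l$. The first left trap with bottom beyond $l$ is lower than $b$, so its right barrier exceeds $U(y)-U(b)>\gamma_0$. That trap is thus the left root, and $U\le U(b)+\gamma_0$ on $[b^-,l]$ too. Since $U(b)\le U(x)$, the claim follows.

*The tree.* Grow a tree from each root. A trap of depth less than $h/2$ and generation less than $\Delta$ has its admissible successors as children. All other traps are leaves. Every step has $\gamma\ge\gamma_0-4\Delta^2\ge\gamma_0/2$.

There are at most $2^{\Delta+2}$ steps. Except with probability $2^{\Delta+2}e^{-h}$, all of them have $Z\le h$, and then all bottoms lie above $-h^3$. Except with probability $O(h^{-2})$, $U$ reaches $-h^3$ on both sides within distance $n$. So all the traps lie in $[-n,n]$ with probability $1-O(h^{-2})$.

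Give each trap the weight $w=2^{-g}$, where $g$ is the number of good steps on the path from its root. Let $a\in\{1,2\}$ be its number of admissible successors. Let $\Sigma_j$ be the sum of $w\,a\,f(\Gamma,M)^\alpha$ over generation $j$.

A good step halves the weight and produces a trap with $a=1$. By Lemma 5.3 and Hölder's inequality, every step satisfies
$$\tfrac12\mathbb ER^\alpha+2\,\mathbb E[R^\alpha;\text{not good}]\le2^{\alpha-1}+o(1)\le c_0$$
for a constant $c_0<1$. Hence $\mathbb E\Sigma_j\le c_0^j\,\mathbb E\Sigma_0$.

A leaf either has $f\ge f(1,1)(h/2)^\theta$, or belongs to generation $\Delta$ and has $f\ge f(1,1)$. By (13),
$$\mathbb E\sum_{\text{leaves}}w=O\big(\gamma_0\Delta\,(h^{-\alpha\theta}+c_0^\Delta)\big)=O(h^{-\alpha\theta+2\eta}).\tag{14}$$

*The chain.* By the claim and Lemma 5.4(1), the phase reaches a root by time $e^{\gamma_0+\Delta}$ and then follows a branch of the tree to a leaf. If the branch has a negative trap before the leaf, Remark 5.5 and Lemma 5.4(2) give $H_0\le2e^{h/2}<2^h$. These statements fail with total probability $O(\Delta e^{-\Delta/2})$.

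Given $\mathcal F$, a fixed leaf has no negative proper ancestor with probability at most $(2+o(1))w$. Summing over the leaves and using (14), we obtain
$$\mathbb EP_0(H_0>2^h)=O(h^{-\alpha\theta+2\eta}).$$

*Finite $m$.* Except with probability $O(e^{-c\Delta})$, on each side of the origin and within distance $\ell$ there is an interval over which $U$ rises outwards by $2h$. By (5), the phase crosses one of these intervals before time $2^h$ with probability $\lesssim2^he^{-2h}$. So the preceding bound also holds in the finite model, for every initial phase farther than $\ell+1$ from both ends. Therefore
$$\mathbb E\,\mathcal E_h=O(h^{-\alpha\theta+2\eta}+\ell/m).$$
If $m\ge h^3$, then $\ell/m\le\Delta/h=o(h^{-\theta})$. Taking $\alpha$ close to $1$ and $\eta$ small completes the proof of Theorem 5.1. ∎

## 6 Consequences for cyclic reduction with $\mathcal H$-matrices

### 6.1 Cost, residual and perturbations

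Consider an implementation of (1) that spends at least $m$ operations per step. In the setting of Theorem 4.1, it needs $\Omega(m^{3/2})$ operations in probability, however small the off-diagonal ranks are. The residual does not reveal this.

**Lemma 6.1.** *Consider any QBD with $(A_1)_{ii}\ge\kappa>0$ and $(A_{-1})_{ii}\ge\kappa$ for all $i$. Then*
$$\|A_{-1}+A_0G_h+A_1G_h^2-G_h\|_\infty\le(2^{h+1}\kappa)^{-1/2}.$$

*Proof.* Put $N=2^h$. Let $G^{[N]}$ count the paths to level $0$ that do not go above level $N$, so that $G^{[N]}=G_h$. Conditioning on the first move gives
$$G^{[N]}=A_{-1}+A_0G^{[N]}+A_1G^{[N-1]}G^{[N]}.$$
So the residual is $A_1(G^{[N]}-G^{[N-1]})G^{[N]}$. Its norm is at most $\max_iP_i(\sup_{k\le H_0}X_k=N)$.

Generate each move as follows. With probability $2\kappa$, keep the phase and change the level by a fair sign. Otherwise use the remaining part of the transition law. Let $B$ be the number of fair signs among the first $N-1$ moves, and condition on everything except their values.

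A path with $\sup_{k\le H_0}X_k=N$ first reaches level $N$ at time $N-1$ or later. Changing any nonempty set of the $B$ signs from minus to plus makes it exceed $N$ before $H_0$. So the event is an antichain in $\{-,+\}^B$. By Sperner's theorem, its conditional probability is at most
$$2^{-B}\binom B{\lfloor B/2\rfloor}\le(B+1)^{-1/2}.$$
Since $B$ is binomial with parameters $N-1$ and $2\kappa$, we have $E(B+1)^{-1}\le1/(2\kappa N)$. Jensen's inequality completes the proof. ∎

Under (A) we may take $\kappa=m^{-2}$ with probability $1-O(1/m)$. Then $\lceil2\log_2(m/\epsilon)\rceil$ steps give a residual below $\epsilon$. For fixed $\epsilon$ and large $m$, the expected mean error at that point is still $(\log m)^{-\theta+o(1)}$, by Theorem 5.1.

The same lower bound applies to the effect of small perturbations.

**Corollary 6.2.** *Assume (A). Let $\widetilde G$ be the minimal nonnegative solution for the blocks $(1-2^{-h})A_i$. For every $\varepsilon>0$, all sufficiently large $h$ and all $m\ge h^2\log^3h$,*
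$$\mathbb E\,\frac1m\sum_{i,j}|(G-\widetilde G)_{ij}|\ge h^{-\theta-\varepsilon}.$$

*Proof.* We have $\widetilde G_{ij}=E_i[(1-2^{-h})^{H_0};\,H_0<\infty,\ Y_{H_0}=j]$. The paths counted by $e_h(i)$ have $H_0>2^h$. So the $i$th row sum of $G-\widetilde G$ is at least $(1-e^{-1})e_h(i)$. Now apply Theorem 5.1. ∎

Thus a backward error of size $\epsilon$ cannot, by itself, guarantee a mean forward error smaller than $(\log(1/\epsilon))^{-\theta-o(1)}$ uniformly in $m$. We make no claim about the particular errors produced by $\mathcal H$-matrix truncation.

### 6.2 A note on the published experiments

For rows obtained by normalizing nine uniform numbers, $\sigma^2=2\operatorname{Var}\log(u_1+u_2+u_3)\approx0.313$, where the $u_i$ are independent and uniform on $[0,1]$. The first limit law of Theorem 4.1 then has mean $\sigma\sqrt{\pi/2}/\log4\approx0.506$. The value $0.506\sqrt m$ is about $15$ at $m=900$ and about $57$ at $m=12800$.

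In Table 1 of [2], the residual of unstructured CR after 15 steps is at machine precision up to $m=800$. It is about $4\cdot10^{-12}$ at $m=1600$, and above $10^{-8}$ from $m=3200$ on. This is consistent with incomplete convergence at the larger sizes. The comparison is only indicative: our theorems are asymptotic, [2] does not specify its distribution, and we have not repeated the experiments.

## 7 Conclusions

For random tridiagonal blocks satisfying (A), we have found the limit law of the number of CR steps and of the spectral gap in the positive recurrent case. We have also found the exact exponent of the expected mean error for $m\ge h^3$. On these data, cheaper steps alone cannot turn (1) into an almost linear algorithm for approximating $G$ in the infinity norm.

Our proofs concern the plain iteration (1), and they use the reversibility that comes from tridiagonal blocks. Wider bands, and variants of CR that use shifts or rescalings, are not covered and remain to be studied.
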